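# Which Rules of Conditional Independence Does the HSCIC Obey?

Claude

*Autonomous unpublished manuscript*

## Abstract

The Hilbert-Schmidt conditional independence criterion (HSCIC) vanishes exactly under conditional independence, but in applications it is only known to be small. We determine all implications that hold between small values. An implication survives approximation if and only if it follows from symmetry, decomposition and mixing, with the conditioning set held fixed. Weak union, contraction and intersection all fail, even for densities arbitrarily close to uniform. The pairwise HSCICs, over all conditioning sets, can be prescribed independently of one another in the limit. With Gaussian kernels, no finite amount of smoothness restores a power-law bound for any further implication, whereas with Laplacian kernels smoothness restores all the semigraphoid rules. We extend the obstruction to every uniformly estimable dependence measure, and we find the complete calculus of the maximum conditional mean discrepancy for single responses.

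## 1 Introduction

Conditional independence is useful largely because it obeys rules. The semigraphoid rules [3] turn a few statements into many, and they underlie graphical models and constraint-based causal discovery. The full set of valid rules is complicated. For discrete variables it has no finite axiomatisation [15], and it is undecidable [10, 11].

Kernel methods provide numerical measures of conditional dependence. Park and Muandet [12] defined the conditional mean embedding (CME) as a Bochner conditional expectation, and derived from it the HSCIC and the maximum conditional mean discrepancy (MCMD); see also [14]. Their definition places kernels on the variables being compared and none on the conditioning variable. With characteristic product kernels, the HSCIC is zero precisely under conditional independence, so its zeros obey every valid rule.

A procedure that thresholds or penalises the HSCIC, however, establishes only that it is small. We ask which rules remain true when "zero" is replaced by "small". The difficulty is that a variable is seen through a kernel on the left of the conditioning bar, and through its whole σ-algebra on the right.

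Our main contribution is a complete answer for any number of variables: **the surviving rules are exactly the consequences of three rules that never change the conditioning set.** The proof is an explicit construction that prescribes the dependence visible under all conditioning sets at once. The construction also works for smooth densities, where it separates Gaussian from Laplacian kernels, and for dependence measures that involve no kernel. All results concern population quantities.

The construction is in Appendix A and the remaining proofs are in Appendix B.

## 2 Preliminaries

Let $V=\{1,\dots,n\}$ with $n\ge2$, and let $X_v$ take values in a standard Borel space $\mathcal X_v$. We write $X_A=(X_v)_{v\in A}$, and $AB$ for a disjoint union. A *statement* is a triple $\sigma=(A,B\mid C)$ of disjoint subsets of $V$, with $A$ and $B$ non-empty.

### 2.1 Conditional mean embeddings and the HSCIC

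Each $\mathcal X_v$ carries a measurable characteristic kernel $k_v$ with $k_v(x,x)\le1$ and separable RKHS $\mathcal H_v$. Put $\phi_v(x)=k_v(x,\cdot)$ and $\phi_A=\bigotimes_{v\in A}\phi_v$. Following [12, Definitions 3.1 and 5.3],
$$\mu_{A|C}=\mathbb E[\phi_A(X_A)\mid X_C],\qquad \mathrm{HSCIC}(A,B\mid C)=\|\mu_{AB|C}-\mu_{A|C}\otimes\mu_{B|C}\|.$$
The HSCIC is a bounded random variable. We denote its mean under a joint law $P$ by $\mathsf H_P(\sigma)$.

**Definition 2.1.** A class $\mathcal P$ of joint laws is *admissible* if the following hold.

- **(A1)** There are $\delta>0$ and a product $\pi=\bigotimes_v\pi_v$ of atomless laws such that $\mathcal P$ contains every law $f\pi$ with $\|f-1\|_\infty\le\delta$.
- **(A2)** For every $v$, $\ \inf_{g\in\mathcal H_v}\sup_{P\in\mathcal P}\mathbb E_P|1-g(X_v)|=0$.

With Gaussian or Laplacian kernels, each of the following classes is admissible: all laws on $[0,1]^n$; the laws on $[0,1]^n$ with density within $\delta$ of 1; and all laws on $\mathbb R^n$ with $\mathbb EX_v^2\le1$ for each $v$. For (A2), take $g(x)=e^{-x^2/R^2}$ with $R$ large.

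### 2.2 Rules of conditional independence

| Rule | Premises | Conclusion |
|---|---|---|
| Symmetry | $(A,B\mid C)$ | $(B,A\mid C)$ |
| Decomposition | $(A,BD\mid C)$ | $(A,B\mid C)$ |
| Mixing | $(A,B\mid C),\ (AB,D\mid C)$ | $(A,BD\mid C)$ |
| Weak union | $(A,BD\mid C)$ | $(A,B\mid CD)$ |
| Contraction | $(A,B\mid CD),\ (A,D\mid C)$ | $(A,BD\mid C)$ |
| Intersection | $(A,B\mid CD),\ (A,D\mid CB)$ | $(A,BD\mid C)$ |

The first five rules are valid for all laws, and the last for positive densities. Symmetry, decomposition, weak union and contraction are the *semigraphoid rules*.

We call $\tau$ *derivable* from a set $\Sigma$ of statements if it follows from $\Sigma$ by the **first three** rules. A set is *closed* if it contains every statement derivable from it. We say that $(A,B\mid C)$ *splits* a set $T$ if $T\subseteq AB$ and $T$ meets both $A$ and $B$.

Geiger, Paz and Pearl [4] proved that the first three rules are complete for exact *unconditional* independence. The next lemma is essentially their combinatorial argument, and we include a proof.

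**Lemma 2.2 (after [4]).** A statement $\tau$ is derivable from $\Sigma$ if and only if every set split by $\tau$ is split by a member of $\Sigma$ with the same conditioning set as $\tau$. This can be decided in time polynomial in $n$ and $|\Sigma|$.

## 3 Stable implications

**Definition 3.1.** The implication $\Sigma\Rightarrow\tau$ is *stable* on $\mathcal P$ if, for every sequence $P_N\in\mathcal P$,
$$\mathsf H_{P_N}(\sigma)\to0\ \text{ for all }\sigma\in\Sigma\quad\Longrightarrow\quad\mathsf H_{P_N}(\tau)\to0.$$

Since the HSCIC is bounded, any other moment would give the same notion.

For a first example, take the density
$$\left(1+\tfrac12\cos x_1\cos Nx_3\right)\left(1+\tfrac12\cos x_2\cos Nx_3\right)$$
with respect to the uniform law on $[0,2\pi]^3$. Here $\mathsf H(1,2\mid3)=0$, and $\mathsf H(1,3\mid\emptyset)\to0$ by the Riemann-Lebesgue lemma. Contraction and decomposition would make $X_1$ and $X_2$ nearly independent. Yet their joint density is $1+\frac18\cos x_1\cos x_2$ for every $N$. Our main theorem gives the full extent of this failure.

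**Theorem 3.2.** Let $\mathcal P$ be admissible and let $\mathcal I$ be a set of statements. The following are equivalent.

1. $\mathcal I$ is closed.
2. There is a sequence $P_N\in\mathcal P$ with $\mathcal I=\{\sigma:\mathsf H_{P_N}(\sigma)\to0\}$.
3. There are $P_N\in\mathcal P$, $c>0$ and $t_N\to0$ such that, $P_N$-almost surely,
$$\mathrm{HSCIC}(\sigma)\le t_N\ \text{ for all }\sigma\in\mathcal I,\qquad \mathrm{HSCIC}(\sigma)\ge c\ \text{ for all }\sigma\notin\mathcal I.$$

Consequently, $\Sigma\Rightarrow\tau$ is stable on $\mathcal P$ if and only if $\tau$ is derivable from $\Sigma$.

Stable implication is therefore finitely axiomatisable and decidable in polynomial time. It is the same for all kernels and classes satisfying our assumptions. By part 3, the failures are not caused by rare values of the conditioning variables.

For statements about pairs of variables, we can prescribe the values themselves.

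**Theorem 3.3.** Let $\mathcal P$ be admissible. There is $t_0>0$ with the following property. Choose any numbers $t_{ij|C}\in[0,t_0]$, for $i<j$ and $C\subseteq V\setminus\{i,j\}$. Then there are $P_N\in\mathcal P$ with
$$\max_{i,j,C}\ \big\|\mathrm{HSCIC}(i,j\mid C)-t_{ij|C}\big\|_{L^\infty(P_N)}\to0.$$

Thus the closure of the set of attainable values contains a cube of full dimension $\binom n22^{n-2}$. An algorithm that thresholds pairwise HSCICs at a fixed level in $(0,t_0)$ can receive any pattern of answers, even with infinite data.

Recall that the *local Markov statements* of a directed acyclic graph are $(v,\mathrm{nd}(v)\setminus\mathrm{pa}(v)\mid\mathrm{pa}(v))$, where $\mathrm{pa}$ denotes parents and $\mathrm{nd}$ non-descendants.

**Corollary 3.4.** On an admissible class, $(i,j\mid C)$ is a stable consequence of the local Markov statements if and only if $C=\mathrm{pa}(i)$ and $j\in\mathrm{nd}(i)$, or the same holds with $i$ and $j$ exchanged.

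So a pairwise d-separation is stable only if it is already part of a premise. In the chain $1\to2\to3\to4$, for instance, $(1,4\mid2)$ is not a stable consequence.

### 3.1 Comparison with existing results

The closest line of work measures dependence by conditional mutual information. Kenig and Suciu [9] asked when an exact implication relaxes to a linear inequality, and showed that this does not always happen. Kenig [8] proved that the conditional mutual information of every d-separation is bounded by the sum over the recursive basis of the graph. In that setting the chain rule preserves all the semigraphoid rules. Corollary 3.4 shows that the analogue of Kenig's theorem for the HSCIC fails with any modulus of continuity. Theorem 3.2 classifies all implications, with no restriction on the premises. We know of no earlier classification of this kind for a kernel criterion.

Hiding information in the fine structure of a continuous variable is an established idea. Shah and Peters [13] use it to show that a single conditional independence hypothesis is hard to test; see [1] for a topological account. Our problem is to control all conditioning sets simultaneously, with one density close to uniform.

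For this we combine three classical tools: additive secret sharing [7], the Hoeffding decomposition [5], and the algebra of multi-affine cumulants [16]. Related coordinates are used for exact unconditional independence models in [2]. The new step is the recursion in Proposition A.2.

## 4 Smooth distributions

The preceding counterexamples oscillate rapidly, so we next impose smoothness. Let $\mathcal X_v=[0,1]$, and let $\pi_v$ have a density in $C^\infty(\mathbb R)$ supported in $[0,1]$. For an integer $s\ge1$, put
$$\mathcal P_s=\left\{f\pi:\ \textstyle\int f\,d\pi=1,\ \|f-1\|_{C^s([0,1]^n)}\le\frac12\right\}.$$
These densities form a relatively compact set in the uniform norm. With Gaussian or Laplacian kernels, every valid implication is therefore stable on $\mathcal P_s$, and the question becomes one of rates. We call $\Sigma\Rightarrow\tau$ *Hölder-stable* if, for some $c,\alpha>0$,
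$$\mathsf H_P(\tau)\le c\Big(\sum_{\sigma\in\Sigma}\mathsf H_P(\sigma)\Big)^{\alpha}\qquad\text{for all }P\in\mathcal P_s.$$

**Theorem 4.1.** Let the kernels be Gaussian, with any fixed bandwidths. For every $s\ge1$, the implication $\Sigma\Rightarrow\tau$ is Hölder-stable on $\mathcal P_s$ if and only if $\tau$ is derivable from $\Sigma$.

The Laplacian kernel behaves differently on the same class.

**Theorem 4.2.** Let the kernels be Laplacian and let $s\ge n$. Every implication that follows from the semigraphoid rules is Hölder-stable on $\mathcal P_s$ with $\alpha=1/2$.

The two kernels have the same exact zeros, so this distinction appears only under approximation. We do not claim that the exponent $1/2$ is optimal.

## 5 Other measures of conditional dependence

### 5.1 Uniformly estimable measures

The HSCIC applies the HSIC to the conditional law of $X_{AB}$ given $X_C$. We now replace the HSIC by another functional. For disjoint non-empty $A,B$, let $\mathcal D_{AB}$ be the set of laws whose density with respect to $\pi_{AB}=\bigotimes_{v\in AB}\pi_v$ takes values in $[1/2,2]$. Let $\rho_{A,B}:\mathcal D_{AB}\to[0,1]$ vanish exactly when $X_A$ and $X_B$ are independent.

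We call $\rho_{A,B}$ *uniformly estimable* if there are $[0,1]$-valued statistics $\hat\rho_m$ of $m$ independent observations with
$$\sup_{Q\in\mathcal D_{AB}}\big|\mathbb E_{Q^{\otimes m}}\hat\rho_m-\rho_{A,B}(Q)\big|\to0.$$
On a cube, examples include suitably scaled distance covariance and the Wasserstein distance to the product of the marginals.

**Theorem 5.1.** Assume (A1), and let every $\rho_{A,B}$ be uniformly estimable. For every closed $\mathcal I$, part 3 of Theorem 3.2 holds with $\rho_{A,B}(P_{X_{AB}|X_C})$ in place of $\mathrm{HSCIC}(A,B\mid C)$. In particular, every implication that is stable for this criterion is derivable.

A criterion of this form can gain a further rule only by giving up uniform estimability of its unconditional version.

### 5.2 Maximum conditional mean discrepancy

For a statement with a single *response* $a\in V$, define
$$\mathsf M_P(a,B\mid C)=\mathbb E_P\|\mu_{a|BC}-\mu_{a|C}\|^2.$$
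This is the mean square of the MCMD between $P_{X_a|X_{BC}}$ and $P_{X_a|X_C}$, both viewed as functions of $X_{BC}$. It is also the numerator of the kernel partial correlation of [6].

Let $\Sigma$ be a set of such statements, possibly with different responses. Define a directed graph $G_a(\Sigma)$ on the subsets of $V\setminus\{a\}$. It has an arc $D\to D'$ whenever $D\subsetneq D'$, and an arc $B'C'\to C'$ for each $(a,B'\mid C')\in\Sigma$.

**Theorem 5.2.** Suppose that $\mathcal P$ contains all laws with given atomless marginals $\pi_1,\dots,\pi_n$. Then $\Sigma\Rightarrow(a,B\mid C)$ is stable for $\mathsf M$ if and only if $G_a(\Sigma)$ has a path from $BC$ to $C$. In that case, for every $P$,
$$\mathsf M_P(a,B\mid C)\le\sum_{\sigma\in\Sigma}\mathsf M_P(\sigma).$$

The MCMD thus retains weak union and contraction for a fixed response, but it loses symmetry.

## 6 Conclusion

We determined all implications between small values of the HSCIC. They are generated by three rules, none of which relates different conditioning sets. With Gaussian kernels, the same three rules generate all power-law implications on smooth classes. To carry approximate conclusions from one conditioning set to another, one can use Laplacian kernels under a smoothness assumption, or the MCMD with a fixed response. We leave open the calculus of the MCMD when the response ranges over sets of variables.

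## Broader Impact

These results are mathematical. They suggest caution when independences that were never tested are read off a graph learnt with a kernel criterion.

## A Prescribing Conditional Cumulants

Each variable will carry one coordinate $u_v$ that the kernel sees, and a vector $h_v$ of angles that only conditioning reveals. We first treat these as formal variables, and then realise them as functions of $X_v$.

### A.1 Multi-affine polynomials

Write $u_T=\prod_{t\in T}u_t$. On multi-affine polynomials, define a commutative and associative product by
$$u_T*u_{T'}=\begin{cases}u_{T\cup T'}&\text{if }T\cap T'=\emptyset,\\0&\text{otherwise.}\end{cases}$$
It agrees with the ordinary product when the factors involve disjoint sets of variables. If $\kappa$ has no constant term, $\exp_*\kappa=\sum_j\kappa^{*j}/j!$ is a finite sum, and $\exp_*(\kappa+\kappa')=\exp_*\kappa*\exp_*\kappa'$.

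Let $q|_S$ be obtained from $q$ by setting $u_t=0$ for $t\notin S$. This operation is a homomorphism for $*$.

**Lemma A.1.** Let $q=\exp_*(\sum_{T\ne\emptyset}\kappa_Tu_T)$ with real $\kappa_T$. Fix a statement $(A,B\mid C)$, and put $\Delta=q|_{AB}-q|_A\,q|_B$.

1. If $\kappa_T=0$ for every split set $T$, then $\Delta=0$.
2. If $T$ is minimal among the split sets with $\kappa_T\ne0$, the coefficient of $u_T$ in $\Delta$ is $\kappa_T$.
3. If $A=\{i\}$ and $B=\{j\}$, then $\Delta=\kappa_{ij}u_iu_j$.

*Proof.* A non-empty subset of $AB$ lies in $A$, lies in $B$, or is split. Hence
$$\Delta=q|_A*q|_B*\Big(\exp_*\Big(\sum_{T\text{ split}}\kappa_Tu_T\Big)-1\Big).$$
Every monomial in the last factor contains a split set with non-zero $\kappa_T$, and the first two factors have constant term 1. All three claims follow. ∎

### A.2 The recursion

For each non-empty $D\subsetneq V$, each $v\in D$ and each $t\notin D$, introduce an angle $h_{v,D,t}\in\mathbb R/2\pi\mathbb Z$. Let $h_v$ collect the angles with first index $v$, and put
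$$\xi_{D,t}=\cos\Big(\sum_{v\in D}h_{v,D,t}\Big),\qquad \xi_{D,T}=\prod_{t\in T}\xi_{D,t}.$$
Fix any one $v\in D$ and average uniformly over $(h_{v,D,t})_{t\notin D}$, holding all other angles fixed. Then
$$\text{the average of }\xi_{D,T}\,\xi_{D,T'}\text{ is }2^{-|T|}\text{ if }T=T',\text{ and }0\text{ otherwise.}\tag{1}$$

Below, a *polynomial* is a real-valued polynomial in the $u_v$ and the $e^{\pm ih_{v,D,t}}$. Its norm $\|\cdot\|_1$ is the sum of the absolute values of its coefficients. This norm is submultiplicative for both products.

Given real numbers $\theta_{T|D}$, indexed by $D\subsetneq V$ and $T\subseteq V\setminus D$ with $|T|\ge2$, put
$$\Theta_D=\sum_T\theta_{T|D}u_T,\qquad q_{D,m}=\exp_*\Big(\sum_{t\notin D}m_tu_t+\Theta_D\Big).$$

**Proposition A.2.** There are $c,d,K$, depending only on $n$, with the following property. Let $0<\eta\le1$ and let all $|\theta_{T|D}|\le\eta^K$. Then there is a polynomial $r(u,h)$ of degree at most $d$, with $\|r-1\|_1\le c\eta$, such that for every $D\subsetneq V$ the average of $r$ over $h_{V\setminus D}$ has the form
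$$R_D=w_D(u_D,h_D)\;q_{D,m}(u_{V\setminus D}),\qquad m=m(h_D)\in[-\eta,\eta]^{V\setminus D}.\tag{2}$$

*Proof.* Put $K=(n+1)^{n-1}$ and $\delta_j=\eta^{(n+1)^{n-1-j}}$ for $0\le j\le n-1$. Thus
$$\delta_0=\eta^K,\qquad\delta_{j-1}=\delta_j^{\,n+1},\qquad\delta_{n-1}=\eta.$$
Implied constants in this proof depend only on $n$.

Set $r_\emptyset=R_\emptyset=\exp_*\Theta_\emptyset$. It has the form (2) with $w_\emptyset=1$ and $m=0$, and $\|r_\emptyset-1\|_1=O(\delta_0)$. For non-empty $D\subsetneq V$, we construct polynomials $r_D$ by induction on $|D|$ so that:

- **(a)** $r_D$ is multi-affine in $u_{V\setminus D}$, and involves only angles $h_{v,E,t}$ with $E\subseteq D$;
- **(b)** $r_D$ has average zero over $h_v$, for each $v\in D$;
- **(c)** $\|r_D\|_1=O(\delta_{|D|})$;
- **(d)** $R_D=\sum_{E\subseteq D}r_E$ has the form (2).

Let $|D|=j\ge1$ and $S_D=\sum_{E\subsetneq D}r_E$. By induction, $S_D$ is multi-affine in $u_{V\setminus D}$, involves none of the angles $h_{v,D,t}$, and satisfies $\|S_D-1\|_1=O(\delta_{j-1})$.

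In this step, $*$ acts on the variables $u_{V\setminus D}$ only, and everything else is treated as a coefficient. Expand
$$S_D*\exp_*(-\Theta_D)=\sum_{T\subseteq V\setminus D}c_T\,u_T.$$
The $c_T$ are polynomials in $(u_D,h_D)$ that involve none of the $h_{v,D,t}$, and
$$\|c_\emptyset-1\|_1+\sum_{T\neq\emptyset}\|c_T\|_1=O(\delta_{j-1}).$$
Define
$$w_D=\sum_{T\subseteq V\setminus D}c_T\,(2/\delta_j)^{|T|}\,\xi_{D,T},$$
$$R_D=\Big[w_D\prod_{t\notin D}(1+\delta_j\xi_{D,t}u_t)\Big]*\exp_*\Theta_D,\qquad r_D=R_D-S_D.$$
Property (a) is immediate, and (d) holds with $m_t=\delta_j\xi_{D,t}$. We have $\|w_D-1\|_1=O(\delta_{j-1}\delta_j^{-n})=O(\delta_j)$, which gives (c).

For (b), fix $v\in D$ and average over $(h_{v,D,t})_{t\notin D}$. By (1), the square bracket averages to $\sum_Tc_Tu_T$. So $R_D$ averages to $S_D$, which does not depend on these angles. Hence $r_D$ averages to zero, and the induction is complete.

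Finally put $r=\sum_{D\subsetneq V}r_D$. Then $\|r-1\|_1=O(\eta)$, and the degree of $r$ is bounded in terms of $n$. Averaging over $h_{V\setminus D}$ removes each $r_E$ with $E\not\subseteq D$, by (b), and leaves the others unchanged, by (a). The result is $R_D$. ∎

From now on, $\eta$ is small enough that $\|r-1\|_1\le1/3$, and that $\|q_{D,m}-1\|_1\le1/3$ for all $m\in[-\eta,\eta]^{V\setminus D}$.

### A.3 Realisation

Choose measurable functions $U_v:\mathcal X_v\to\mathbb R$ and $b_v:\mathcal X_v\to[-1,1]$ with the following properties under $\pi_v$. The law of $U_v$ is absolutely continuous, and $b_v$ is centred and not almost surely zero. Since $\pi_v$ is atomless, we may for instance take $U_v$ uniform on $[0,1]$ and $b_v=2U_v-1$.

Enumerate the angles in $h_v$ as $h_{v,1},h_{v,2},\dots$, and substitute
$$u_v=b_v(x_v),\qquad h_{v,j}=N(d+1)^jU_v(x_v).$$
This turns $r$ into a function $r_N$ with values in $[2/3,4/3]$. Let $P_N=f_N\pi$ with $f_N=r_N/\int r_Nd\pi$. Then
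$$\|f_N-1\|_\infty\le3\|r-1\|_1.\tag{3}$$
The substitution also turns $q_{C,m}$ into a probability density with respect to $\pi_{V\setminus C}$. Because the $b_v$ are centred, its marginal on $S$ is $q_{C,m}|_S$.

The difference $r-R_C$ consists of those monomials of $r$ that involve $h_v$ for some $v\notin C$. Integers $|\ell_j|\le d$ that are not all zero satisfy $\sum_j\ell_j(d+1)^j\ne0$. We therefore have the following description.

**(★)** For each fixed $x_C$, the function $r_N-w_Cq_{C,m}$ is a linear combination of products $\prod_{v\notin C}b_v^{p_v}e^{i\omega_vU_v}$, with $0\le p_v\le d$ and $\max_v|\omega_v|\ge N$. The absolute values of its coefficients sum to at most 1.

By the Riemann-Lebesgue lemma, $\int g\,e^{i\omega U_v}d\pi_v\to0$ as $|\omega|\to\infty$, for every $g\in L^1(\pi_v)$. Approximation by simple functions extends this to Bochner-integrable $g$. Hence, with norms taken in the complexified spaces,
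$$\varepsilon_N:=\max_{v,\ 0\le p\le d}\ \sup_{|\omega|\ge N}\left(\Big|\int b_v^pe^{i\omega U_v}d\pi_v\Big|+\Big\|\int b_v^pe^{i\omega U_v}\phi_v\,d\pi_v\Big\|\right)\to0.$$
This sequence does not depend on $\eta$ or $\theta$. Put $a_v=\int\phi_v\,d\pi_v$ and $e_v=\int b_v\phi_v\,d\pi_v$.

**Proposition A.3.** Suppose that the constant 1 lies in the $L^1(\pi_v)$-closure of each $\mathcal H_v$. Then $e_v\neq0$. Moreover, there is $c_*>0$, independent of $N$, $\eta$ and $\theta$, such that the following hold $P_N$-almost surely for every $\sigma=(A,B\mid C)$.

1. If $\theta_{T|C}=0$ for all $T$ split by $\sigma$, then $\mathrm{HSCIC}(\sigma)\le12\varepsilon_N$.
2. If $T$ is minimal among the split sets with $\theta_{T|C}\ne0$, then $\mathrm{HSCIC}(\sigma)\ge c_*|\theta_{T|C}|-12\varepsilon_N$.
3. $\mathrm{HSCIC}(i,j\mid C)$ is within $12\varepsilon_N$ of $|\theta_{ij|C}|\,\|e_i\|\,\|e_j\|$.

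*Proof.* Fix $x_C$, and abbreviate $w=w_C$ and $q=q_{C,m}$. For $S\subseteq V\setminus C$, put
$$Z=\int r_N\,d\pi_{V\setminus C}\ge\tfrac12,\qquad\bar\mu_S=\int\phi_S\,q\,d\pi_{V\setminus C}.$$
Integrate one of the products in (★) against $\phi_S$ or against 1. The result factorises over $v\notin C$. All factors have norm at most 1, and one has norm at most $\varepsilon_N$. Therefore
$$|Z-w|\le\varepsilon_N,\qquad\|Z\mu_{S|C}-w\bar\mu_S\|\le\varepsilon_N,$$
and so $\|\mu_{S|C}-\bar\mu_S\|\le4\varepsilon_N$. Taking $S=A$, $B$ and $AB$, we find that $\mathrm{HSCIC}(\sigma)$ is within $12\varepsilon_N$ of
$$\|\bar\mu_{AB}-\bar\mu_A\otimes\bar\mu_B\|=\Big\|\sum_{T\subseteq AB}\Delta_T\bigotimes_{v\in T}e_v\otimes\bigotimes_{v\in AB\setminus T}a_v\Big\|.\tag{4}$$
Here $\Delta_T$ are the coefficients of $q|_{AB}-q|_A\,q|_B$, and the tensor factors are placed in their natural order.

The vectors $a_v$ and $e_v$ are linearly independent. Indeed, if $\alpha a_v+\beta e_v=0$, then $\int g\,(\alpha+\beta b_v)\,d\pi_v=0$ for all $g\in\mathcal H_v$. Letting $g\to1$ gives $\alpha=0$. The laws $(1+b_v)\pi_v$ and $\pi_v$ differ and $k_v$ is characteristic, so $e_v\ne0$ and $\beta=0$.

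The tensors in (4) are therefore linearly independent, and (4) is at least $c_*\max_T|\Delta_T|$ for some $c_*>0$. Lemma A.1 now gives the three claims. ∎

## B Proofs

**Proof of Lemma 2.2.** In each of the three rules, a set split by the conclusion is split by a premise. For mixing, a set split by $(A,BD\mid C)$ is split by $(AB,D\mid C)$ if it meets $D$, and by $(A,B\mid C)$ otherwise. This proves necessity.

For sufficiency, omit the fixed conditioning set from the notation. Regard statements with an empty side as derivable, which adds no other consequences. Let $\tau=(A,B)$, and use induction on $|AB|$.

Some $(A',B')\in\Sigma$ splits $AB$. Put
$$A_1=A\cap A',\quad B_1=B\cap A',\quad A_2=A\cap B',\quad B_2=B\cap B'.$$
Symmetry and decomposition give $(A_1B_1,A_2B_2)$, and both sides are non-empty. Every set split by $(A_i,B_i)$ is split by $\tau$, so the induction hypothesis gives $(A_1,B_1)$ and $(A_2,B_2)$. Mixing yields $(A_1,A_2B)$ and $(A_2,A_1B)$. From these we obtain $(BA_2,A_1)$ and $(B,A_2)$. Mixing once more gives $(B,A)$, and symmetry gives $\tau$.

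This argument is also an algorithm. Accept if $A$ or $B$ is empty, reject if no premise splits $AB$, and otherwise recurse on $(A_1,B_1)$ and $(A_2,B_2)$. Each recursion partitions $AB$ into two non-empty parts, so there are fewer than $2n$ calls. ∎

**Proof of Theorem 3.2.** Clearly 3 implies 2.

*2 implies 1.* We show that the three rules are stable. Symmetry is immediate.

For decomposition, let $v\notin ABC$ and $g\in\mathcal H_v$. The HSCIC of $(A,B\mid C)$ is the norm of $\mathbb E[(\phi_A-\mu_{A|C})\otimes\phi_B\mid X_C]$. Insert the factor $1=g(X_v)+(1-g(X_v))$. The first resulting term is obtained from $\mu_{ABv|C}-\mu_{A|C}\otimes\mu_{Bv|C}$ by pairing the factor $\mathcal H_v$ with $g$. The second has norm at most $2\,\mathbb E[|1-g(X_v)|\mid X_C]$. Hence
$$\mathsf H_P(A,B\mid C)\le\|g\|_{\mathcal H_v}\,\mathsf H_P(A,Bv\mid C)+2\,\mathbb E_P|1-g(X_v)|.\tag{5}$$
By (A2), removing one variable is stable, and hence so is decomposition.

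For mixing, omit $C$ from the notation and write
$$\begin{aligned}\mu_{ABD}-\mu_A\otimes\mu_{BD}={}&(\mu_{ABD}-\mu_{AB}\otimes\mu_D)+(\mu_{AB}-\mu_A\otimes\mu_B)\otimes\mu_D\\&-\mu_A\otimes(\mu_{BD}-\mu_B\otimes\mu_D).\end{aligned}$$
All CMEs have norm at most 1, so
$$\mathsf H_P(A,BD\mid C)\le\mathsf H_P(AB,D\mid C)+\mathsf H_P(A,B\mid C)+\mathsf H_P(B,D\mid C).\tag{6}$$
The last statement follows from $(AB,D\mid C)$ by symmetry and decomposition. Thus mixing is stable.

*1 implies 3.* Let $\mathcal I$ be closed, and define
$$\theta_{T|C}=\begin{cases}0&\text{if some }(A,B\mid C)\in\mathcal I\text{ splits }T,\\ \eta^K&\text{otherwise.}\end{cases}\tag{7}$$
Fix $\eta$ so small that the laws $P_N$ of Appendix A.3 lie in $\mathcal P$. This is possible by (3) and (A1). Since $\pi\in\mathcal P$, (A2) gives the hypothesis of Proposition A.3.

If $\sigma=(A,B\mid C)\in\mathcal I$, every set it splits has $\theta_{T|C}=0$. If $\sigma\notin\mathcal I$, it is not derivable from $\mathcal I$, so by Lemma 2.2 it splits a set with $\theta_{T|C}=\eta^K$. Proposition A.3 gives
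$$\mathrm{HSCIC}(\sigma)\le12\varepsilon_N\quad(\sigma\in\mathcal I),\qquad\mathrm{HSCIC}(\sigma)\ge c_*\eta^K-12\varepsilon_N\quad(\sigma\notin\mathcal I).\tag{8}$$
Discarding finitely many $N$ proves 3.

Finally, derivable implications are stable because the three rules are. If $\tau$ is not derivable from $\Sigma$, part 3 applied to the closure of $\Sigma$ shows that $\Sigma\Rightarrow\tau$ is not stable. ∎

**Proof of Theorem 3.3.** Fix $\eta$ as in the previous proof, and let $t_0=\eta^K\min_v\|e_v\|^2$. Take $\theta_{ij|C}=t_{ij|C}/(\|e_i\|\|e_j\|)$, and $\theta_{T|C}=0$ for $|T|\ge3$. Apply part 3 of Proposition A.3. ∎

**Proof of Corollary 3.4.** The only set split by $(i,j\mid C)$ is $\{i,j\}$. It is split by a local Markov statement with conditioning set $C$ exactly in the stated cases. Apply Lemma 2.2 and Theorem 3.2. ∎

**Proof of Theorem 4.1.** ($\Leftarrow$) For the kernel $e^{-(x-y)^2/(2\ell^2)}$ on $\mathbb R$ and $R>\ell$, the Fourier formula for the RKHS norm shows that $g_R(x)=e^{-x^2/R^2}$ has squared norm $R^2/(2\ell\sqrt{R^2-\ell^2})$. Restriction to $[0,1]$ does not increase the norm, and there $|1-g_R|\le R^{-2}$. So (5) gives, for $R\ge2\ell$,
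$$\mathsf H_P(A,B\mid C)\le cR^{1/2}\,\mathsf H_P(A,Bv\mid C)+2R^{-2}.$$
Optimising over $R$ bounds the left-hand side by $c'\,\mathsf H_P(A,Bv\mid C)^{4/5}$. Together with (6), this makes each of the three rules Hölder-stable. Since $\mathsf H_P$ is bounded, these bounds compose along any finite derivation.

($\Rightarrow$) Suppose that $\tau$ is not in the closure $\mathcal I$ of $\Sigma$. In Appendix A.3, take $U_v(x)=x$ and $b_v(x)=x-\int x\,d\pi_v$. The Gaussian feature map is infinitely differentiable, and the density of $\pi_v$ is smooth with compact support. Repeated integration by parts therefore gives $\varepsilon_N=O(N^{-M})$ for every $M$.

Use (7) with $\eta=\eta_0N^{-s}$. After substitution, each monomial has $C^s$-norm $O(N^s)$, because $d$ does not depend on $\eta$. Hence $\|r_N-1\|_{C^s}=O(\eta_0)$, uniformly in $N$. For a small fixed $\eta_0$, it follows that $P_N\in\mathcal P_s$.

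Neither $c_*$ nor $\varepsilon_N$ depends on $\eta$. So (8) gives, for large $N$,
$$\mathsf H_{P_N}(\tau)\ge cN^{-sK},\qquad\sum_{\sigma\in\Sigma}\mathsf H_{P_N}(\sigma)=O(N^{-M})\ \text{ for every }M.$$
This excludes every $\alpha>0$. ∎

**Proof of Theorem 4.2.** Let $P=f\pi\in\mathcal P_s$ and $\sigma=(A,B\mid C)$. Each marginal density $f_S=\int f\,d\pi_{V\setminus S}$ satisfies $\|f_S-1\|_{C^s}\le1/2$. Thus
$$L=\log\frac{f_{ABC}\,f_C}{f_{AC}\,f_{BC}}$$
has $C^n$-norm bounded uniformly over $\mathcal P_s$.

Up to equivalent norms, the Laplacian RKHS on $[0,1]$ is the Sobolev space $H^1[0,1]$. A tensor product of these spaces is normed by the $L^2$-norms of the derivatives of order at most one in each variable. Hence $L(\cdot,x_C)$ has norm at most some constant $c$ in $\bigotimes_{v\in AB}\mathcal H_v$, uniformly in $P$ and $x_C$.

Let $Q$ be the conditional law of $X_{AB}$ at $x_C$, and let $Q'$ be the product of its marginals on $A$ and $B$. Pinsker's inequality and the reproducing property give
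$$\tfrac12\mathrm{HSCIC}(\sigma)^2\le\mathrm{KL}(Q\|Q')\le\mathrm{KL}(Q\|Q')+\mathrm{KL}(Q'\|Q)=\int L\,d(Q-Q')\le c\,\mathrm{HSCIC}(\sigma).$$
Taking expectations, the conditional mutual information satisfies
$$\tfrac12\mathsf H_P(\sigma)^2\le I(\sigma)\le c\,\mathsf H_P(\sigma).$$
By the chain rule $I(A,BD\mid C)=I(A,D\mid C)+I(A,B\mid CD)$, a semigraphoid derivation of $\tau$ gives $I(\tau)\le c'\sum_{\sigma\in\Sigma}I(\sigma)$. Combining these inequalities proves the claim. ∎

**Proof of Theorem 5.1.** Write $\rho=\rho_{A,B}$, and identify the members of $\mathcal D_{AB}$ with their densities.

We first show that $\rho$ is sequentially continuous for the weak* topology of $L^\infty(\pi_{AB})$. Suppose that $g_j\to g$ weak* in $\mathcal D_{AB}$. For each fixed $l$, we have $g_j^{\otimes l}\to g^{\otimes l}$ weak*, because the sequence is bounded and product functions span a dense subspace of $L^1$. So the expectation of $\hat\rho_l$ is a sequentially continuous function of the density. The same is then true of $\rho$, which is the uniform limit of these functions.

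Take the laws $P_N$ defined by (7), with $\eta$ small and fixed. Their definition involves no kernel. Fix $\sigma=(A,B\mid C)$ and any points $x_C^{(N)}$. Let $g_N$ be the conditional density of $X_{AB}$ at $x_C^{(N)}$ under $P_N$. It lies in $\mathcal D_{AB}$, because $2/3\le r_N\le4/3$.

Every subsequence has a further subsequence along which the vector $m$ in (2) converges, say to $m^*$. Test (★) against products of bounded functions and apply the Riemann-Lebesgue lemma. This shows that $g_N\to q_{C,m^*}|_{AB}$ weak* along the further subsequence. Hence $\rho(g_N)\to\rho(q_{C,m^*}|_{AB})$ along it.

If $\sigma\in\mathcal I$, this limit is zero by Lemma A.1. If $\sigma\notin\mathcal I$, Lemmas 2.2 and A.1 show that no $q_{C,m}|_{AB}$ is the product of its marginals on $A$ and $B$. Here we use that the functions $\prod_{v\in T}b_v$ are orthogonal and non-zero. The limit is then at least
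$$\min_{m\in[-\eta,\eta]^{V\setminus C}}\rho(q_{C,m}|_{AB})>0.$$
The points $x_C^{(N)}$ were arbitrary, so both conclusions are uniform in $x_C$. The last assertion follows by taking $\mathcal I$ to be the closure of the premises. ∎

**Proof of Theorem 5.2.** ($\Leftarrow$) Put $\gamma(D)=\mathbb E\|\mu_{a|D}\|^2$. Conditional expectations are orthogonal projections, so
$$\mathsf M_P(a,B'\mid C')=\gamma(B'C')-\gamma(C')\ge0.$$
Thus $\gamma$ does not decrease along an inclusion arc, and it drops by $\mathsf M_P(\sigma)$ along the arc of a premise $\sigma$. Summing along a simple path from $BC$ to $C$ gives the inequality, and hence stability.

($\Rightarrow$) Let $\mathcal U$ be the family of sets reachable from $BC$, and suppose that $C\notin\mathcal U$. The family is closed under supersets in $V\setminus\{a\}$, so $\emptyset\notin\mathcal U$.

Let $\zeta$ be a fair bit. Given $\zeta$, and independently for each $E\in\mathcal U$, draw bits $(s_{v,E})_{v\in E}$ uniformly subject to their sum being $\zeta$ modulo 2. The bits held by a set $D$ determine $\zeta$ if $D\in\mathcal U$. Otherwise $D$ misses an element of every $E\in\mathcal U$, and its bits are independent of $\zeta$. Each vector $s_v=(s_{v,E})_{E\ni v}$ is uniformly distributed.

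Let $U_v$ be uniform on $[0,1]$ under $\pi_v$. Given all the bits, draw the variables independently as follows.

- Draw $X_a$ from $\pi_a$, conditioned on the first binary digit of $U_a$ being $\zeta$.
- For $v\ne a$, draw $X_v$ from $\pi_v$, conditioned on the binary digits of $U_v$ immediately after position $N$ spelling $s_v$.

The resulting law $P_N$ has marginals $\pi_v$, so it lies in $\mathcal P$.

For the response $a$, the CME $\mu_{a|D}$ equals $\mathbb E[\phi_a(X_a)\mid\zeta]$ if $D\in\mathcal U$, and $\mathbb E\phi_a(X_a)$ otherwise. For a premise $(a,B'\mid C')$, either both or neither of $B'C'$ and $C'$ lie in $\mathcal U$, so its value is zero. The value of $(a,B\mid C)$ does not depend on $N$, and it is positive because $k_a$ is characteristic.

For a response $v\ne a$, every $\mu_{v|D}$ is a convex combination of the finitely many values of $\mathbb E[\phi_v(X_v)\mid s_v]$. Now $\mathbb E[\phi_v(X_v)\mid U_v]$ is approximated in $L^1$, as $N\to\infty$, by functions of the first $N$ digits of $U_v$. These digits are independent of $s_v$. Each of the finitely many values therefore tends to $\int\phi_v\,d\pi_v$, and all premises with response $v$ tend to zero. Hence the implication is not stable. ∎
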